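# Quantum Advantage in Learning Two-Layer Neural Networks from Engineered Near-Gaussian Classical Data, Based on LWE and General Computational Advantages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Provable advantages of quantum machine learning (QML) on classical data typically use concept classes built around a classically hard function. Here we prove a conditional advantage for a standard class: all two-layer ReLU networks of polynomial width and weights, with Gaussian label noise. We assume that learning with errors (LWE) is classically hard and that some function lies in $\mathsf{HeurFBQP}\setminus(\mathsf{HeurFBPP/poly})$. We construct an input distribution on $\mathbb R^N$ that is independent of the target and lies within any prescribed inverse-polynomial total variation distance of the standard Gaussian. Under it, a quantum algorithm learns every such network from classical examples in polynomial time, and no uniform classical polynomial-time algorithm does. Targets and hypotheses are classically computable, so the advantage lies in training. Subexponential versions of the assumptions raise the classical cost to $2^{N^{\Omega(1)}}$. The distribution is engineered, but some departure from the Gaussian is necessary if LWE is also quantumly hard. The main ingredient is one lattice trapdoor that makes all the networks learnable at once.

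---

*Introduction.*—A central aim of QML is to train ordinary models on classical data faster than any classical method can. The first separations used concepts defined through factoring or discrete logarithms [1,2]. Yamasaki, Isogai and Murao removed the dependence on these problems [3]. They showed that any function $f$ with a heuristic quantum advantage gives a learning advantage for the concepts $x\mapsto f(x)\cdot s$.

Their hardness proof rests on the fact that a classical computer cannot evaluate these concepts. Other work locates the advantage in training, either under a number-theoretic assumption [4] or for identifying a quantum concept within a fixed class [5,6]. Quantum feature extraction confined to training has also been studied [7]. In Refs. [1–6], however, the concepts themselves contain the hard function. Results for familiar classes, such as DNF formulas [8] and periodic neurons [9], instead use examples in quantum superposition. This leaves open whether a general computational advantage can help to learn an entire standard class from classical examples.

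We answer this question for two-layer (one-hidden-layer) ReLU networks, assuming LWE. These networks are learnable with queries [10], but learning them from noisy Gaussian examples is as hard as lattice problems [11,12]. The learning model of Ref. [3] allows an arbitrary input distribution, and we use this freedom to move the hard function out of the concept class. We mix the Gaussian with a small mass of specially placed inputs, chosen once for all targets. To our knowledge, this gives the first superpolynomial quantum advantage for the full class from classical examples.

*Formulation of learning tasks.*—The concept class $\mathcal C_{N,m}$ consists of all functions on $\mathbb R^N$ of the form

$$
c(x)=\sum_{i=1}^m\alpha_i\operatorname{ReLU}(w_i\cdot x-\theta_i),\qquad |w_i|=1,\quad |\theta_i|\le m,\quad \sum_i|\alpha_i|\le m. \tag{1}
$$

Every two-layer ReLU network of polynomial width and weights has this form with $m=\operatorname{poly}(N)$. We impose no condition on signs, separation or linear independence.

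An example is $(x,c(x)+\zeta)$, where $x\sim\mathcal D$ and $\zeta\sim\mathcal N(0,\sigma^2)$ is fresh noise. We fix an integer $b\ge1$ and a known noise level $\sigma\in[N^{-b},1]$. The learner must find $h$ with $\|h-c\|_{\mathcal D}\le\epsilon$ with probability at least $1-\delta$, where $\|\cdot\|_{\mathcal D}$ is the $L^2(\mathcal D)$ norm. We write $\gamma$ for the standard Gaussian distribution and for its density.

*Advantage of QML for neural networks.*—Following Ref. [3], a family $f=\{(f_n,\mathcal Z_n)\}_n$ of functions and input distributions is *quantumly advantageous* if it lies in $\mathsf{HeurFBQP}\setminus(\mathsf{HeurFBPP/poly})$. Appendix A gives the remaining definitions.

**Theorem 1 (Advantage of QML for two-layer networks).** *Fix any $f\in\mathsf{HeurFBQP}$. For every large $N$, there is a random string $P$ specifying a distribution $\mathcal D_P$ within total variation distance $N^{-b}$ of $\gamma$, with the following properties.*

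1. *With probability $1-O(N^{-2})$ over $P$, one quantum algorithm learns every $c\in\mathcal C_{N,m}$ under $\mathcal D_P$ in time $\operatorname{poly}(N,m,1/\epsilon,1/\delta)$, for all $m,1/\epsilon,1/\delta\le2^{\sqrt N}$. It receives only classical examples and outputs a classically evaluatable hypothesis.*
2. *Assume LWE. Polynomial-size classical predictors for $\mathcal C_{N,N^{16}}$ that succeed with probability at least $1/2$ over $P$, for all large $N$, exist if and only if $f\in\mathsf{HeurFBPP/poly}$.*
3. *Assume LWE, and let $f$ be quantumly advantageous. There is a fixed sequence $\mathcal D_{P_N}$ under which the quantum guarantee holds for all large $N$, while no uniform classical polynomial-time algorithm learns $\mathcal C_{N,N^{16}}$ with efficiently classically evaluatable hypotheses.*

Thus, under LWE, the learning task has a quantum advantage exactly when $f$ does. Corollary 11 gives a stretched-exponential separation under stronger assumptions. Proposition 12 shows that the distance from $\gamma$ cannot be made negligible if LWE is quantumly hard.

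*Protocol for preparing the classical data.*—One party generates $P$ before any target is chosen, using a quantum computer only to evaluate $f$. Afterwards, anyone can sample inputs and label them with any network by classical computation. If $f$ inverts a classically computable permutation on uniform inputs, generating $P$ is classical too (Appendix C).

*Discussion and outlook.*—Our learner uses its quantum computer in a single step, on unlabeled data, to recover a trapdoor. The trapdoor then serves for every network in (1). A quantum advantage therefore does not require any quantum or cryptographic restriction on the concept class.

The result has limitations. The special inputs are visible in a large sample, and we do not claim that they occur naturally. The polynomial exponents are far too large for practice. The hardness proof uses the label noise. Finally, a classical circuit chosen *after* $P$ could contain the trapdoor as advice. This is why part 2 concerns circuits chosen before $P$, and part 3 concerns uniform algorithms. Removing the visible special inputs is an interesting open problem.

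## Methods

*Frequencies of a network.*—The Fourier transform of $c\sqrt\gamma$ is concentrated near the lines $\mathbb Rw_i$. Kinks create high frequencies, but different neurons can cancel. We prove that a network with very little high-frequency mass is nearly affine. It therefore suffices to locate the heavy high frequencies.

*Locating frequencies with a trapdoor.*—The special inputs include pairs $x\pm\Delta/2$. Their labels let anyone isolate a heavy frequency $\xi$ and estimate $\xi\cdot g\bmod 1$ for each vector $g$ in a public pool. Recovering $\xi$ from these phases is an LWE-type problem, which a trapdoor for the pool solves. The remaining special inputs spell out an encryption of this trapdoor that can be opened by evaluating $f$.

*Classical hardness.*—If $f$ is classically hard, the encrypted trapdoor can be replaced by encrypted zeros. For a periodic target, all labels can then be simulated from LWE samples, including the labels of the correlated pairs.

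Several ingredients are borrowed. The trapdoor follows Ajtai and Micciancio–Peikert [13]. Isolating a frequency and reading its phases is standard in sparse Fourier algorithms [14]. The periodic target and its simulation adapt Refs. [11,12,15]. The encryption combines inner products, as in Refs. [3,16], with the XOR lemma [17]. Queries that are useful only to a key holder appear in cryptographic sensing and covert learning [18], and hiding a hint behind a hard computation recalls cheat sheets [19].

## Appendices

Appendix A fixes the model and the assumptions. Appendix B constructs the distribution and proves Theorem 1. Appendix C treats data preparation.

## Appendix A: Setting and definitions

### 1. PAC learning model

The quantum learner is given $N,m,\epsilon,\delta,\sigma$ and independent examples. For the lower bound we consider an easier task.

**Definition 2 (Classical predictor).** A predictor of size $Q$ is a randomized circuit with at most $Q$ gates. It receives at most $Q$ examples, the first $Q$ bits of $P$, and a fresh input $x\sim\mathcal D_P$. It *succeeds on $P$* if, for every $c\in\mathcal C_{N,N^{16}}$, its output is within $1/10$ of $c(x)$ with probability at least $2/3$.

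By Markov's inequality, a classical learner run with $\epsilon=\delta=1/100$, followed by evaluation of its hypothesis, is such a predictor. This remains true for heuristic evaluation in the sense of Ref. [3].

Throughout, $N$ is sufficiently large, and $T$ is a power of two with $N\le T\le2^{\sqrt N+1}$. Hence $2^{-\Omega(N)}$ is smaller than every fixed power of $1/T$. Polynomial bounds may depend on $b$ and $f$.

Stored Gaussian vectors are rounded to $N$ binary places. This moves each label mean by $2^{-\Omega(N)}$, and so changes the joint law of $2^{O(\sqrt N)}$ noisy labels by $2^{-\Omega(N)}$ in total variation. We suppress this rounding and the comparable errors of finite-precision arithmetic.

Write $e(t)=\exp(2\pi it)$ and $\hat F(\xi)=\int F(x)e(-\xi\cdot x)\,dx$, and let $e_i$ be the standard basis vectors. Every $c\in\mathcal C_{N,T}$ is $T$-Lipschitz and satisfies

$$
|c(x)|\le T(|x|+T),\qquad \|c\|_\gamma\le2T^2. \tag{2}
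$$

For a Lipschitz function $\psi$ of one standard Gaussian variable, we use the Poincaré inequalities [20]

$$
\operatorname{Var}\psi\le\mathbb E|\psi'|^2,\qquad \mathbb E|\psi-\mathbb E\psi|\le\sqrt{\pi/2}\;\mathbb E|\psi'|. \tag{3}
$$

### 2. Computational assumptions

Let $f_n:\{0,1\}^n\to\mathbb F_2^{D(n)}$ with $D(n)=\operatorname{poly}(n)$. The family $\{(f_n,\mathcal Z_n)\}_n$ is in $\mathsf{HeurFBQP}$ if a quantum algorithm running in time $\operatorname{poly}(n,1/\mu)$ computes $f_n(z)$ with probability at least $2/3$, for all $z$ outside a set of $\mathcal Z_n$-measure at most $\mu$. Using randomized classical circuits of size $\operatorname{poly}(n,1/\mu)$ instead defines $\mathsf{HeurFBPP/poly}$. By repetition, these definitions agree with those of Ref. [3].

**Definition 3 (LWE).** Draw a uniform secret $s\in\{0,1\}^N$. A sample with modulus $q$ is $(a,\ s\cdot a+\eta\bmod q)$, where $a\in\mathbb Z_q^N$ is uniform and $\eta$ is a discrete Gaussian of width $N$. The *LWE assumption* says that, for every constant $C$ and $q=N^C$, polynomial-size classical circuits distinguish such samples from uniform ones with advantage $o(1)$.

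This binary-secret form follows from the usual assumption with uniform secrets and polynomial modulus [21].

We also use Yao's XOR lemma [17] in the following form. Let $B$ be a Boolean function on $n$ bits, under any input distribution. Suppose a circuit of size $Q$ has correlation at least $\rho^k+\varepsilon$ with the XOR of $k$ independent copies of $B$. Then a circuit of size $\operatorname{poly}(Q,n,k,1/\varepsilon,1/(1-\rho))$ has correlation at least $\rho$ with $B$.

## Appendix B: Advantage of QML for two-layer networks

### 1. Formulation of the input distribution

**Encryption.** To encrypt a bit $\beta$, draw independent $z_{nk}\sim\mathcal Z_n$ and uniform $u_{nk}\in\mathbb F_2^{D(n)}$ for all $n,k\le N$. Set

$$
\operatorname{Enc}(\beta)=\Big((z_{nk},u_{nk})_{n,k},\ \ \beta+\sum_{n,k}f_n(z_{nk})\cdot u_{nk}\Big),
$$

with the sum taken in $\mathbb F_2$.

**Lemma 4 (Encryption from a computational advantage).**

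(a) *With probability at least $1-2N^{-3}$ over $2N^4$ ciphertexts, a quantum algorithm decrypts all of them with confidence $1-\delta$ in time $\operatorname{poly}(N,\log(1/\delta))$. If $f\in\mathsf{HeurFBPP/poly}$, so do classical circuits chosen independently of the ciphertexts.*

(b) *Suppose a circuit of size $Q\ge N$ distinguishes $\operatorname{Enc}(0)$ from $\operatorname{Enc}(1)$ with advantage $N^{-5}$. Then for each $n\le N$, a randomized circuit of size $\operatorname{poly}(Q)$ computes $f_n$ with probability at least $2/3$ outside a set of measure at most $N^{-1/2}$.*

*Proof.* (a) The ciphertexts contain $2N^6$ inputs $z_{nk}$. Take $\mu=N^{-9}$. With the stated probability, none of them lies in the exceptional set. Compute each value by repetition and majority vote.

(b) Write a ciphertext as $(Y,\beta+B(Y))$. After complementing if necessary, the distinguisher accepts $\operatorname{Enc}(0)$ more often. Run it on $(Y,0)$ and $(Y,1)$. If it accepts exactly one, output that bit, and otherwise output a random bit. This procedure has correlation at least $N^{-5}$ with $B(Y)$.

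By averaging, fix the coins and the samples of all lengths other than $n$, and hardwire their contribution to $B$. Apply the XOR lemma with $k=N$, $\rho=1-N^{-1/2}/5$ and $\varepsilon=N^{-5}/2$. We obtain a circuit $C(z,u)$ computing $f_n(z)\cdot u$ with error at most $N^{-1/2}/10$.

Outside a set of $z$ of measure at most $N^{-1/2}$, the error over $u$ is at most $1/10$. For such $z$, the value $C(z,u)+C(z,u+e_l)$ is the $l$th bit of $f_n(z)$ with probability at least $4/5$. Majority votes recover all the bits. ∎

**Pool and trapdoor.** Put $K=N^7$ and $M=2N^2$. Let $\mathbb G=(2^{-N}\mathbb Z\cap[0,1))^N$, with addition modulo 1. Draw $a_1,\dots,a_M$ uniformly from $\mathbb G$. For $1\le i,j\le N$, draw a uniform $r_{ij}\in\{0,1\}^M$ and set

$$
a_{ij}=2^{-j}e_i+\sum_{k=1}^M r_{ij,k}\,a_k \bmod 1. \tag{4}
$$

The *trapdoor* is the $2N^4$-bit string $r=(r_{ij})$. The *pool* $\mathcal G$ consists of all the vectors $a_k/K$, $a_{ij}/K$ and $e_i/K$. Each has norm at most $N^{-13/2}$.

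**Lemma 5 (Recovery of a frequency from its phases).**

(a) *The joint law of the $a_k$ and $a_{ij}$ is within $2^{-\Omega(N^2)}$ of uniform.*

(b) *Let $|\xi|\le2^{N-2}$. Given the pool, $r$, and estimates of $\xi\cdot g\bmod1$ to within $N^{-4}$ for every $g\in\mathcal G$, a classical polynomial-time algorithm finds $\xi$ to within distance $N^8$.*

*Proof.* (a) The maps $\varrho\mapsto\sum_k\varrho_ka_k$ from $\{0,1\}^M$ to $\mathbb G$ form a universal hash family, and $|\mathbb G|=2^{N^2}$. By the leftover hash lemma [22], each sum in (4) is within $\sqrt{|\mathbb G|/2^M}=2^{-N^2/2}$ of uniform, jointly with the $a_k$. Add these errors over $i,j$.

(b) Reduction modulo 1 in (4) subtracts a computable integer vector with entries in $[0,M]$. Thus $2^{-j}e_i/K$ is a known integer combination of pool vectors, with total absolute coefficient at most $1+M+NM\le5N^3$. We therefore know $y_j=2^{-j}\xi_i/K$ modulo 1 to within $1/10$.

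Since $|y_N|\le1/4$, we know $y_N$ as a real number to within $1/10$. Doubling such an estimate of $y_j$ gives $y_{j-1}$ to within $1/5$. This selects the correct lift of the residue of $y_{j-1}$ and restores the accuracy $1/10$. On reaching $y_1$, we know $\xi_i$ to within $K/5$. ∎

**Blocks.** A *block of level $T$* is generated as follows. Put $d=800\log_2T$, and draw independent $v_1,\dots,v_d\sim\mathcal N(0,N^{-4}I)$. Form all the shifts

$$
\Delta=g+\sum_{j=1}^d t_jv_j,\qquad g\in\mathcal G,\quad t\in\{-1,0,1\}^d. \tag{5}
$$

For each shift, draw $T^{2300}$ independent $x\sim\gamma$ and list the pairs $x-\Delta/2,\ x+\Delta/2$. A block has $T^{O(1)}$ points.

For each level $T$, generate $T^4$ independent blocks. The *design list* contains all their points, in a fixed order with the levels increasing.

**The distribution.** The string $P$ contains the pool, the bitwise encryption of $r$, and the design list, in that order. Its length is $2^{O(\sqrt N)}$, and its prefix through level $T$ has length $\operatorname{poly}(T)$.

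The *bulletin list* publishes $P$. Its $k$th point is $(\operatorname{bin}(k),P[k])/K\in\{0,1/K\}^N$, where $\operatorname{bin}(k)$ has $N-1$ bits and $P[k]$ is the $k$th bit of $P$.

On each list, give the $k$th point probability proportional to $k^{-2}$. Call the resulting distributions $\pi_{\rm des}$ and $\pi_{\rm bul}$, and define

$$
\mathcal D_P=(1-N^{-b})\,\gamma+\tfrac12N^{-b}(\pi_{\rm des}+\pi_{\rm bul}). \tag{6}
$$

We call the listed points *atoms*. An atom of index $k$ has mass at least $N^{-b}/(4k^2)$. The atoms of index greater than $k$ have total mass at most $1/k$.

### 2. Construction of the polynomial-time quantum learning algorithm

We first show that high frequencies control the nonlinear part of a network.

**Lemma 6 (Networks without high frequencies).** *Let $c\in\mathcal C_{N,T}$ and $F=c\sqrt\gamma$. If $\|\hat F\,1_{|\xi|>2T^{12}}\|_2\le T^{-144}$, then $c$ is within $T^{-2}$ in $L^2(\gamma)$ of its orthogonal projection onto affine functions.*

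*Proof.* We bound second differences, deduce that $c$ is nearly affine along each direction, and then combine directions.

Put $\kappa=T^{-72}$. Fix a unit vector $u$ and write

$$
t=u\cdot x,\qquad F_\pm(x)=F(x\pm\kappa u),\qquad S(x)=c(x+\kappa u)-2c(x)+c(x-\kappa u).
$$

Since $c(x\pm\kappa u)\sqrt{\gamma(x)}=F_\pm(x)\exp(\pm\kappa t/2+\kappa^2/4)$, we have

$$
\begin{aligned}
\sqrt\gamma\,S={}&(F_++F_--2F)+\big(e^{\kappa^2/4}\cosh(\kappa t/2)-1\big)(F_++F_-)\\
&+e^{\kappa^2/4}\sinh(\kappa t/2)\,(F_+-F_-).
\end{aligned}
$$

Plancherel's theorem, the hypothesis and (2) give

$$
\|F_++F_--2F\|_2=O(\kappa^2T^{26}),\qquad \|F_+-F_-\|_2=O(\kappa T^{14}).
$$

On $|t|\le N$, the two variable coefficients are $O(\kappa^2N^2)$ and $O(\kappa N)$. Hence $\|S\,1_{|t|\le N}\|_\gamma=O(\kappa^2T^{26})$.

On each line parallel to $u$, the function $c$ has at most $T$ kinks, and $S$ vanishes farther than $\kappa$ from them. Thus $\gamma(S\ne0)\le T\kappa$. Also $|S|\le2T\kappa$ everywhere. Cauchy–Schwarz yields

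$$
\mathbb E_\gamma|S|\le\sqrt{T\kappa}\cdot O(\kappa^2T^{26})+4T\kappa e^{-N^2/2}=O(\kappa^2T^{-9}). \tag{7}
$$

Let $p(t)$ be the restriction of $c$ to one such line. Let $\bar p$ be its convolution with the density $(\kappa-|t|)_+/\kappa^2$. Then $|\bar p-p|\le T\kappa$, $|\bar p'|\le T$ and $\bar p''=S/\kappa^2$. By (3), the squared distance from $\bar p$ to the affine functions is at most

$$
\operatorname{Var}\bar p'\le2T\,\mathbb E|\bar p'-\mathbb E\bar p'|=O\big(T\,\mathbb E|\bar p''|\big).
$$

Let $\Pi_u$ be the orthogonal projection onto Hermite degree at least two in the variable $u\cdot x$. Averaging over lines and using (7) gives

$$
\|\Pi_uc\|_\gamma^2=O(T^{-8})\quad\text{for every unit vector }u.
$$

Split the Hermite expansion as $c=c_1+c_2$, where $c_1=\sum_{A\subseteq[N]}c_A\prod_{i\in A}x_i$ is the multilinear part. Then

$$
\|c_2\|_\gamma^2\le\sum_i\|\Pi_{e_i}c\|_\gamma^2=O(NT^{-8}).
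$$

For $i\ne j$, take $u=(e_i+e_j)/\sqrt2$. The projection $\Pi_u$ sends $x_ix_j$ to $(t^2-1)/2$, which has squared norm $1/2$, and it annihilates $1$, $x_i$ and $x_j$. Therefore

$$
\tfrac12\sum_{A\ni i,j}c_A^2=\|\Pi_uc_1\|_\gamma^2\le2\|\Pi_uc\|_\gamma^2+2\|c_2\|_\gamma^2=O(NT^{-8}).
$$

Summing over $i,j$, the total Hermite mass of degree at least two is $O(N^3T^{-8})\le T^{-4}$. ∎

For $c\in\mathcal C_{N,T}$, fix a representation (1). Let $\nu$ be the measure with density $|\hat F|^2$, where $F=c\sqrt\gamma$. Its total mass is at most $4T^4$.

A *center* of neuron $i$ is a point $kw_i$ with $k\in\mathbb Z$ and $T^{12}\le|k|\le T^{150}$. There are at most $2T^{151}$ centers in total. A center is *heavy* if the ball of radius $2\sqrt N$ around it has $\nu$-mass at least $T^{-450}$. A list $\Xi\subset\mathbb R^N$ is *complete for $c$* if it has a point within $N^8$ of every heavy center.

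Let $\Phi(\Xi)$ be the set of features

$$
1,\quad x_1,\dots,x_N,\quad \operatorname{ReLU}\big(\pm\xi\cdot x/|\xi|-\theta\big)\qquad\big(0\ne\xi\in\Xi,\ \ \theta\in T^{-4}\mathbb Z\cap[-T,T]\big).
$$

**Lemma 7 (Features from heavy frequencies).** *If $\Xi$ is complete for $c\in\mathcal C_{N,T}$, then some linear combination $h^*$ of $\Phi(\Xi)$, with coefficient $\ell_1$ norm at most $T^4$, satisfies $\|h^*-c\|_\gamma\le3T^{-2}$.*

*Proof.* Join neurons $i$ and $j$ by an edge if $\min_\pm|w_i\pm w_j|\le T^{-4}$. Let $I$ be the union of the connected components in which no neuron has a heavy center. Let $c_I$ be the corresponding subsum of $c$, and put $F_I=c_I\sqrt\gamma$.

Normalizing an approximation of a heavy center gives its direction, up to sign, to within $2N^8/T^{12}\le2T^{-4}$. Each component has diameter at most $T^{-3}$ up to sign. So every $w_j$ with $j\notin I$ is within $T^{-3}+2T^{-4}$ of an available direction. Rounding the thresholds as well approximates $c-c_I$ to within $T(T^{-3}+3T^{-4})\le2T^{-2}$.

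We now check that Lemma 6 applies to $c_I$. A single neuron times $\sqrt\gamma$ factors into a function of $w_i\cdot x$ and a Gaussian on $w_i^\perp$. In the directions $w_i^\perp$, the squared modulus of its Fourier transform is a Gaussian of covariance $I/(16\pi^2)$. Hence its Fourier transform has norm $2^{-\Omega(N)}$ outside the *tube* of radius $\sqrt N$ around $\mathbb Rw_i$.

Let $U$ be the union of the balls of radius $2\sqrt N$ around the centers of neurons in $I$. Three regions cover $|\xi|>2T^{12}$.

- *The set $U$.* None of these centers is heavy, so $\nu(U)\le2T^{-299}$. Each is at distance at least $T^8/\sqrt2>3\sqrt N$ from every line $\mathbb Rw_j$ with $j\notin I$. Thus $U$ avoids the tubes of those neurons, and $\|\hat F_I1_U\|_2\le\sqrt{\nu(U)}+2^{-\Omega(N)}=O(T^{-149})$.
- *Points outside $U$ with $2T^{12}<|\xi|\le T^{150}$.* Such a point lies in no tube of a neuron in $I$, since otherwise it would be within $\sqrt N+1/2$ of a center of that neuron. This region contributes $2^{-\Omega(N)}$.
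- *Points with $|\xi|>T^{150}$.* We have $\nabla F_I=(\nabla c_I-xc_I/2)\sqrt\gamma$, so (2) gives $\|\nabla F_I\|_2=O(T^3)$. By Plancherel's theorem, this region contributes $O(T^{-147})$.

The total is below $T^{-144}$, so $c_I$ is within $T^{-2}$ of its affine projection. That projection has coefficient $\ell_1$ norm at most $2T^2\sqrt{N+1}$, and the other neurons contribute at most $T$. ∎

The next lemma finds a complete list using the trapdoor.

**Lemma 8 (Decoding one block).** *Fix a pool, its trapdoor, and $c\in\mathcal C_{N,T}$. Suppose a random block of level $T$ is labeled by $c$ with independent $\mathcal N(0,1)$ noise. Given the trapdoor, a classical $T^{O(1)}$-time decoder outputs a list that is complete for $c$ with probability at least $0.9$.*

*Proof.* We describe the decoder and then follow one heavy center through it. Plancherel's theorem gives

$$
A(\Delta):=\int e(\xi\cdot\Delta)\,d\nu(\xi)=e^{-|\Delta|^2/8}\;\mathbb E_{x\sim\gamma}\big[c(x+\Delta/2)\,c(x-\Delta/2)\big]. \tag{8}
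$$

Except with probability $2^{-\Omega(N)}$, all $|v_j|\le2N^{-3/2}$. Since $d=O(\sqrt N)$, all shifts then have $|\Delta|\le1$.

The product of the two labels of a pair has the mean appearing in (8) and variance $O(T^8)$. There are at most $T^{1271}$ shifts. By Chebyshev's inequality, averaging these products estimates every $A(\Delta)$ to within $T^{-467}$, with probability at least $0.99$.

For each $\beta\in\{0,\frac1{100},\dots,\frac{99}{100}\}^d$, define

$$
W_\beta(\xi)=\prod_{j=1}^d\cos^2\big(\pi(\xi\cdot v_j-\beta_j)\big).
$$

Put $p_t=\prod_j2^{-1-|t_j|}$, so that $\sum_tp_t=1$. Expanding the cosines gives

$$
J_\beta(g):=\int W_\beta(\xi)\,e(\xi\cdot g)\,d\nu(\xi)=\sum_{t\in\{-1,0,1\}^d}p_t\,e(-t\cdot\beta)\,A\Big(g+\sum_jt_jv_j\Big). \tag{9}
$$

The decoder thus estimates every $J_\beta(g)$ to within $T^{-467}$. For each $\beta$, it divides the arguments of these estimates by $2\pi$, passes them to the algorithm of Lemma 5(b), and lists the output. This takes time $T^{O(1)}$.

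Fix a heavy center $\xi_0$. Choose each $\beta_j$ within $1/200$ of $\xi_0\cdot v_j$ modulo 1. On the ball of radius $2\sqrt N$ around $\xi_0$, we have $|(\xi-\xi_0)\cdot v_j|\le4/N$, so each factor of $W_\beta$ is at least $0.99$. Hence

$$
Z:=\int W_\beta\,d\nu\ \ge\ Z_0:=0.99^d\,T^{-450}\ \ge\ T^{-462}.
$$

Now let $|\xi-\xi_0|>N^2$. The numbers $(\xi-\xi_0)\cdot v_j$ are independent centered Gaussians of variance at least 1. The $j$th factor of $W_\beta(\xi)$ is at most

$$
\cos^2\big(\pi(\xi-\xi_0)\cdot v_j\big)+\pi/200,
$$

whose expectation is below $0.55$. Markov's inequality therefore gives

$$
\int_{|\xi-\xi_0|>N^2}W_\beta\,d\nu\le T^{-5}Z_0, \tag{10}
$$

except with probability $4T^{459}\cdot1.8^{-d}$. Since $1.8^d\ge T^{678}$, inequality (10) holds for all heavy centers simultaneously with probability $1-O(T^{-68})$.

For $|\xi-\xi_0|\le N^2$ and $g\in\mathcal G$, we have $|e(\xi\cdot g)-e(\xi_0\cdot g)|\le2\pi N^{-9/2}$. With (10), this shows that the estimate of $J_\beta(g)$ equals

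$$
Z\,\big(e(\xi_0\cdot g)+O(N^{-9/2})\big).
$$

Its argument gives $\xi_0\cdot g\bmod1$ to within $N^{-4}$. As $|\xi_0|\le T^{150}\le2^{N-2}$, Lemma 5(b) returns a point within $N^8$ of $\xi_0$. ∎

**Algorithm 1 (Quantum learning algorithm).** Let $T$ be the least power of two that is at least $\max(N,m,1/\epsilon,1/\delta)$.

1. Draw $\operatorname{poly}(T)$ examples. From the inputs of norm less than 1, read $P$ through level $T$.
2. Decrypt the trapdoor by Lemma 4(a). This is the only quantum step.
3. For each design point of level $T$, take the label of a separate example at that point, and add Gaussian noise to raise the noise variance to 1. Decode every block, and let $\Xi$ be the union of the lists.
4. Add to $\Phi(\Xi)$ the indicator functions of the first $T^{15}$ atoms of each list. On fresh examples, perform least-squares regression over these features with coefficient $\ell_1$ norm at most $T^{21}$. Output the result $h$.

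The hypothesis is a two-layer ReLU network plus a polynomial-size lookup table, so it is classically evaluatable.

**Theorem 9 (Quantumly efficient learnability).** *Algorithm 1 satisfies part 1 of Theorem 1. Moreover, the network part of its output alone has error at most $\epsilon$ under $\gamma$.*

*Proof.* We first identify the good strings $P$, then analyze the four steps for an arbitrary target.

Except with probability $2N^{-3}+2^{-\Omega(N)}$, the ciphertexts are decryptable and all design points have norm in $[1,3\sqrt N]$.

To handle all targets at once, fix a large absolute constant $C$. Discretizing the parameters in (1) gives a net in $\mathcal C_{N,T}$ of size $\exp(O(T^2\log T))$, such that each $c$ has a net element $c^*$ with

$$
|c(x)-c^*(x)|\le T^{-C}(1+|x|)\quad\text{for all }x.
$$

Call a block *good for $c^*$* if its decoded list is complete for $c^*$ with probability at least $1/2$ over the label noise. By Lemma 8 and Markov's inequality, a block is good with probability at least $0.8$. By Hoeffding's inequality, at least half of the $T^4$ blocks are good, except with probability $\exp(-\Omega(T^4))$. A union bound covers all net elements and all levels. Fix any $P$ satisfying these conditions, and any $c\in\mathcal C_{N,m}\subseteq\mathcal C_{N,T}$.

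Each atom needed in steps 1 and 3 has mass $1/\operatorname{poly}(T)$, so polynomially many examples contain all of them with high probability. A Gaussian input has norm below 1 with probability $2^{-\Omega(N)}$, so the bulletin is read correctly. Step 2 then recovers $r$.

For $C$ large enough, the noisy labels of one block under $c$ and under $c^*$ are within total variation distance $0.1$. Each good block thus gives a complete list for $c^*$ with probability at least $0.4$, independently of the other blocks. Hence $\Xi$ is complete for $c^*$ except with probability $0.6^{T^4/2}$. Lemma 7 gives $h^*$ with $\|h^*-c\|_\gamma\le4T^{-2}$.

On every atom, $|h^*-c|\le8T^5$. Use the indicator features to cancel this error on the first $T^{15}$ atoms of each list. The total coefficient norm stays below $T^{21}$. The remaining atoms contribute $O(T^{-5})$ to the squared error. Some feasible hypothesis therefore has squared error at most $16T^{-4}+O(T^{-5})$ under $\mathcal D_P$.

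There are $T^{O(1)}$ features, and both they and the label $y$ have fourth moments $T^{O(1)}$. By Chebyshev's inequality, polynomially many examples estimate all the moments $\mathbb E[\phi\phi']$ and $\mathbb E[\phi y]$ to within $T^{-50}$. Up to an additive constant, the empirical objective then agrees with $\|h-c\|_{\mathcal D_P}^2$ to within $O(T^{-8})$ on the feasible set. Solving this convex program to accuracy $T^{-8}$ gives $\|h-c\|_{\mathcal D_P}\le5T^{-2}\le\epsilon/2$.

The indicators vanish $\gamma$-almost everywhere and $\mathcal D_P\ge\gamma/2$, which proves the claim about $\gamma$. Each step takes time $\operatorname{poly}(T)$ and can be made to fail with probability at most $1/(4T)\le\delta/4$. ∎

### 3. Provable hardness for classical algorithms

**Theorem 10 (Classical hardness).** *Let $N\le Q\le2^{N^{1/3}}$ and $Q^{b+5}\le q\le2^N$. Suppose a predictor of size $Q$ succeeds with probability at least $1/2$ over $P$. Then some circuit of size $\operatorname{poly}(Q)$ either distinguishes $\operatorname{Enc}(0)$ from $\operatorname{Enc}(1)$ with advantage $N^{-5}$, or distinguishes LWE samples with modulus $q$ from uniform with advantage $1/10$.*

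*Proof.* We define hard targets, remove the trapdoor from the experiment, and simulate what remains from LWE samples.

*Hard targets.* Let $\varphi$ be the 1-periodic triangle wave with $\varphi(0)=0$, $\varphi(1/4)=1$ and $\varphi(3/4)=-1$. Put $L=3N^8$. On $[-L,L]$,

$$
\varphi(t)=4\operatorname{ReLU}(t+L)+8\sum_{k=-L}^{L-1}\Big[\operatorname{ReLU}\big(t-k-\tfrac34\big)-\operatorname{ReLU}\big(t-k-\tfrac14\big)\Big].
$$

For $s\in\{0,1\}^N$, substitute $t=Ks\cdot x$ on the right to define $c_s$. We have $c_0=0$. For $s\ne0$, the network has $O(N^8)$ neurons, thresholds at most $3N$, and total output weight $O(N^{31/2})$. Thus $c_s\in\mathcal C_{N,N^{16}}$, and

$$
c_s(x)=\varphi(Ks\cdot x)\quad\text{whenever }|x|\le3\sqrt N.
$$

All inputs used below satisfy this norm bound, except with probability $2^{-\Omega(N)}$.

*The experiment.* Draw $P$ and an independent uniform $s$. Run the predictor on examples of $c_s$, with a test point $x\sim\gamma$. Reject if any example is an atom of index above $100Q$. Otherwise accept if the prediction is within $1/10$ of $c_s(x)$.

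The acceptance probability is at least $1/3-N^{-b}-1/100\ge0.32$. Only the first $100Q$ design points and the first $100Q$ bits of $P$ are needed. Given the ciphertexts, the experiment is therefore a circuit of size $\operatorname{poly}(Q)$.

*Removing the trapdoor.* Replace the $2N^4$ ciphertexts, one at a time, by encryptions of zero. If the acceptance probability drops by at least $0.05$, one replacement changes it by at least $1/(40N^4)\ge N^{-5}$. Fixing all other randomness gives the first alternative.

Otherwise the acceptance probability is at least $0.27$. The string $r$ is now used only in (4). By Lemma 5(a), we may make all the $a_k$ and $a_{ij}$ independent and uniform, keeping the probability at least $0.26$. Fix the encryptions of zero to values that preserve this bound.

*Simulation from LWE samples.* Call $Ks\cdot x\bmod1$ the *phase* of a vector $x$. Given an LWE sample $(a,y)$, represent $a$ in $\{0,\dots,q-1\}^N$ and set $a'=(a+u)/q$, with $u$ uniform in $[0,1)^N$. Then $a'$ is uniform in $[0,1)^N$. Except with probability $2^{-\Omega(N)}$, the number $y/q$ is within $2N^2/q$ of $s\cdot a'$ modulo 1. We use fresh samples in two ways.

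- *Pool vectors.* Round $a'$ down to $\mathbb G$ and divide by $K$. This gives a correctly distributed pool vector. Its phase is $y/q$ to within $2N^2/q+N2^{-N}$.
- *Gaussian vectors.* To sample $\mathcal N(x_0,\tau^2I)$ with $\tau\ge N^{-2}$, draw $x$ from $(a'+\mathbb Z^N)/K$ with weights proportional to that Gaussian density. This is efficient, coordinate by coordinate, and the phase of $x$ is $s\cdot a'\bmod1$. Since $K\tau\ge N^5$, Poisson summation shows that $Kx\bmod1$ is within $2^{-\Omega(N)}$ of uniform for a true Gaussian $x$. The simulated vector is therefore equally close to Gaussian.

In this way, generate the random pool vectors, the vectors $v_j$, the Gaussian examples and the test point. For each pair, generate its first point from $\mathcal N(-\Delta/2,I)$ and add $\Delta$ to obtain the second. The vectors $e_i/K$ and the bulletin points have phase zero.

Phases are additive. By (5), every phase we need is a signed sum of at most $d+2\le N$ estimated phases, so it is known to within $2N^3/q+2^{-\Omega(N)}$. Label each example by applying $\varphi$ to its estimated phase and adding fresh $\mathcal N(0,\sigma^2)$ noise. Since $\varphi$ is 4-Lipschitz, this changes the joint law of the labels by at most

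$$
4Q\big(2N^3/q+2^{-\Omega(N)}\big)/\sigma=o(1).
$$

Let $(a^*,y^*)$ be the sample used for the test point. Accept if no example has index above $100Q$ and the prediction is within $0.11$ of $\varphi(y^*/q)$. On LWE samples, we accept with probability at least $0.25$.

On uniform samples, $y^*$ is independent of the prediction. The wave $\varphi$ maps the uniform distribution on the circle to the uniform distribution on $[-1,1]$. We therefore accept with probability at most $0.11+O(1/q)$. This gives the second alternative. ∎

*Proof of Theorem 1.* The distance bound follows from (6), and part 1 is Theorem 9.

For part 2, first let $f\in\mathsf{HeurFBPP/poly}$. Lemma 4(a) makes step 2 of Algorithm 1 classical, with circuits independent of $P$. This gives the predictors.

Conversely, suppose predictors of polynomial size $Q$ exist for all large $N$. Choose $q=N^C\ge Q^{b+5}$. LWE excludes the second alternative of Theorem 10 for large $N$, so Lemma 4(b) applies for every $N$ above some constant $N_0$. Given $n$ and $\mu$, take $N=\max(n,\lceil\mu^{-2}\rceil,N_0+1)$. We obtain circuits of size $\operatorname{poly}(n,1/\mu)$ computing $f_n$ outside measure $\mu$. Hence $f\in\mathsf{HeurFBPP/poly}$.

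For part 3, draw the strings $P_N$ independently. The failure probabilities in part 1 are summable, so almost surely the quantum guarantee holds for all large $N$. By part 2, each uniform classical polynomial-time algorithm fails with probability above $1/2$ over $P_N$ for infinitely many $N$. By the second Borel–Cantelli lemma, it almost surely fails infinitely often. There are countably many such algorithms, so one sequence defeats them all. ∎

**Corollary 11 (Stretched-exponential separation).** *Let $0<a\le1/3$ and $f\in\mathsf{HeurFBQP}$. Suppose that, for all large $N$, randomized circuits of size $2^{N^a}$ can neither compute $f_N$ with probability $2/3$ on 99% of $\mathcal Z_N$, nor distinguish LWE samples with modulus $2^{\lceil N^a\rceil}$ from uniform with advantage $1/10$. Then every predictor that succeeds with probability at least $1/2$ over $P$ has size $2^{\Omega(N^a)}$.*

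*Proof.* Apply Theorem 10 with $Q=2^{\kappa N^a}$ for a small constant $\kappa>0$. Then apply Lemma 4(b) with $n=N$. Each alternative contradicts one of the assumptions. ∎

The following complement is essentially the hardness theorem of Ref. [12].

**Proposition 12 (Necessity of a non-negligible perturbation).** *Suppose the LWE assumption holds against quantum circuits, and $\mathcal D_N$ is within total variation distance $N^{-\omega(1)}$ of $\gamma$. Then no polynomial-time quantum algorithm learns $\mathcal C_{N,N^{16}}$ under $\mathcal D_N$ from classical examples with efficiently quantumly evaluatable hypotheses.*

*Proof.* Replacing $\mathcal D_N$ by $\gamma$ changes the law of polynomially many examples by $o(1)$. Now use the simulation in Theorem 10 with no atoms. It runs the predictor once on classical data, so it also applies to a quantum predictor. ∎

## Appendix C: Data-preparation protocols

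**Theorem 13 (Efficient data preparation).** *Given samples of the distributions $\mathcal Z_n$, the first $\ell$ bits of $P$ can be generated in quantum time $\operatorname{poly}(N,\ell)$, up to total variation error $O(N^{-2})$. Classical time suffices if each $f_n$ inverts a polynomial-time permutation and $\mathcal Z_n$ is uniform. Given random access to $P$, examples for any $c\in\mathcal C_{N,m}$ can be generated in classical time $\operatorname{poly}(N,m)$ each.*

*Proof.* The pool and the design list require only classical uniform and Gaussian sampling, and they can be generated in order. The ciphertexts require $2N^6$ values of $f$, which can be computed as in Lemma 4(a). In the permutation case, choose the value $f_n(z)$ uniformly and apply the permutation to obtain $z$, as in Ref. [3].

To generate an example, choose a component of (6). Sample a Gaussian, or sample an index with weight $k^{-2}$ and read the corresponding atom from $P$. Then evaluate (1) and add the noise. ∎
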